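# Minimizing Impurity Partition Under Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantizer that maps $M$ observations of an $N$-ary source to $K$ outputs often has to meet a budget on its output distribution. Nguyen and Nguyen proved a nearest-cell optimality condition for the relaxation in which the budget is replaced by a concave penalty. We solve the constrained problem itself. With a concave penalty and $r$ concave constraints, every optimal quantizer obeys a nearest-cell rule, and some optimal quantizer randomizes at most $\min(r,K-1)$ symbols. For one constraint and fixed $N\ge3$ and $K$, a global optimum is found in $O(M^{N(K-1)-1})$ operations. We prove that this exponent is exactly optimal in the oracle model, and that the constraint alone forces the exponent $N(K-2)$. For a binary source with a separable constraint and penalty, we reduce the exponent from $K-1$ to $K/2+O(1)$. Finally, maximizing mutual information under an entropy constraint is NP-hard for a binary source, although its relaxation is solvable in polynomial time.

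## I. Introduction

Decision tree construction and channel quantization both merge $M$ observations into $K$ groups so as to minimize a concave impurity. Without constraints, an optimal partition sends each observation to a nearest group [2], and the groups are separated by hyperplanes in the space of posteriors [3]. For a binary source this leads to a dynamic program [4].

Nguyen and Nguyen [1] posed the problem of minimizing the impurity $F$ subject to a concave constraint $C(p_Z)\le R$ on the output distribution. Their main theorem is a nearest-cell condition for the penalized objective $\beta F+C$, which includes the deterministic information bottleneck [5]. They deduce that the optimum is a hard partition cut out by hyperplanes, and they meet the budget by scanning $\beta$. This does not solve the constrained problem. The scan can return zero information when almost all of it can be kept (Example 1).

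Later work solves the penalized problem for $N=2$ in $O(KM^2)$ operations [6]. For continuous observations, convexity of the cells under output constraints is known [7], [8]. Partitions with prescribed cardinalities are treated in [9]. For a general concave objective without constraints, Onn and Schulman [10] give an algorithm with $O(M^{N(K-1)-1})$ operations. For unconstrained $k$-means, which corresponds to the Gini index, Bai, Fomin and Xu [11] obtain an exponent sublinear in $K$ when $N=3$ and prove W[1]-hardness when $N\ge4$. Bruno and Vaccaro [12] prove that the stochastic information bottleneck is NP-hard when both alphabets grow.

In this paper the constraints are kept as constraints. Theorem 1 extends the optimality condition of [1], which is its case $r=0$, and gives a sharp bound on the randomization needed. Theorem 2 shows that one constraint can be added at no cost in the exponent of [10]. Theorem 3 roughly halves the exponent of threshold search for binary sources. Theorem 4 shows, without any complexity assumption, that Theorem 2 uses the optimal order of oracle calls for every $N$ and $K$. Theorem 5 reduces $k$-SUM to the mutual information problem with an entropy constraint, even for $N=2$. In particular, the $O(M^N)$ running time asserted in [1] for the relaxation does not extend to the present setting.

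Several tools are borrowed. The passage to a low-dimensional face is the principle behind reverse convex programming [13]. The hyperplane arrangement is that of [10], and meeting in the middle is due to Horowitz and Sahni [14]. Heavy points that pin down centroids are common in clustering reductions, and geometric selectors for $k$-means appear in [11]. Hiding a local change from an oracle algorithm is standard [15]. The main new ingredient of the lower bounds is an orthogonality between selectors, produced by the curvature of the constraint, which lets one cell carry $N$ independent choices.

## II. Problem Formulation

The source $X$ takes $N\ge2$ values. The observation $Y$ takes values $Y_1,\dots,Y_M$, where $Y_i$ has probability $q_i>0$ and posterior $p_i=p_{X|Y_i}\in\mathbb R^N$. A quantizer is a stochastic matrix $Q_{il}=p(Z_l|Y_i)$ with $K\ge2$ outputs, also called cells. Cells may be empty. Put
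$$s_l=\sum_i q_iQ_{il}\,p_i,\qquad v_l=\sum_i q_iQ_{il}.$$
Thus $s=(s_1,\dots,s_K)$ is the law of $(X,Z)$ and $v$ is the law of $Z$. Merging symbols with equal posteriors does not change the attainable $s$, so we assume that the $p_i$ are distinct.

### A. Impurity measurement

Let $f$ be continuous and concave on the probability simplex. Define $\varphi(x)=\|x\|_1f(x/\|x\|_1)$ on $\mathbb R_+^N$, with $\varphi(0)=0$. The impurity is $F=\sum_l\varphi(s_l)$. When $f$ is the entropy, $F=H(X|Z)$.

### B. Partitioned output constraints

Let $C_0,\dots,C_r$ be continuous concave functions of $v$. We call $C_j$ *separable* if it is a sum of concave functions of the single coordinates $v_l$. Entropy and linear costs are separable. Unlike [1], we assume neither separability nor differentiability in general.

### C. Problem formulation

For $\beta\ge0$, the problem is
$$\min_Q\ J=\beta F+C_0(v)\quad\text{subject to}\quad C_j(v)\le R_j,\ \ j=1,\dots,r.\tag{1}$$
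We assume feasibility, so an optimum exists by compactness. As in [1], the minimum is over all stochastic quantizers.

**Relation to the deterministic information bottleneck.** The objective of [5] is the Lagrangian of the special case
$$\max_Q\ I(X;Z)\quad\text{subject to}\quad H(Z)\le R.\tag{2}$$
A *$b$-bit solution* of (2) has $H(Z)\le R+2^{-b}$ and has $I(X;Z)$ at least the optimum minus $2^{-b}$.

## III. Solution Approach

### A. Optimality condition

Entropy has infinite slopes at the boundary, so we allow infinite supergradients. For a concave function $\psi$ on an orthant or a simplex, a *supergradient* at $x$ is a vector $c$ with entries in $\mathbb R\cup\{+\infty\}$, finite on the support of $x$, such that $\psi(x')\le\psi(x)+\langle c,x'-x\rangle$ for all $x'$. Here $0\cdot\infty=0$.

**Proposition 1.** The function $\varphi$ is concave, and $\varphi,C_0,\dots,C_r$ have supergradients everywhere.

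*Proof.* The function $\varphi$ is positively homogeneous, and concavity of $f$ makes it superadditive. Hence it is concave. Each $x$ lies in the relative interior of the face determined by its support. Take an ordinary supergradient on that face and set the other entries to $+\infty$. ∎

**Definition 1.** Let $T_i=\{l:Q_{il}>0\}$. The number of *splits* of $Q$ is $\sum_i(|T_i|-1)$. We call $Q$ *strictly separated* if there are $\theta_1,\dots,\theta_K\in\mathbb R^N$ such that $T_i=\arg\min_l\langle\theta_l,p_i\rangle$ for every $i$.

**Theorem 1.**

(i) Let $Q^*$ be any optimum of (1). Choose supergradients $c_l$ of $\varphi$ at $s_l^*$ and $d^j$ of $C_j$ at $v^*$. There are $\lambda_1,\dots,\lambda_r\ge0$, vanishing on slack constraints, such that $Q^*_{il}>0$ only if $l$ minimizes
$$D(Y_i,Z_l)=\beta\langle c_l,p_i\rangle+d^0_l+\sum_{j=1}^r\lambda_jd^j_l.\tag{3}$$
The distance is read as $+\infty$ if $\langle c_l,p_i\rangle$ or some $d_l^j$ is infinite.

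(ii) Some optimum of (1) is strictly separated and has at most $\min(r,K-1)$ splits.

(iii) Suppose instead that $C_0$ is any continuous function and $v$ is restricted to any nonempty closed set. Then (i) holds with $D(Y_i,Z_l)=\beta\langle c_l,p_i\rangle+d_l$ for some reals $d_l$, and (ii) holds with at most $K-1$ splits.

*Proof.* (i) Replace $J$ and each $C_j$ by the affine majorants $\tilde J$ and $\tilde C_j$ given by the supergradients. Set $Q_{il}=0$ wherever a coefficient is infinite. This gives the linear program
$$\min_Q\ \tilde J(Q)\quad\text{subject to}\quad\tilde C_j(Q)\le R_j,\ \ j=1,\dots,r,\tag{4}$$
over stochastic matrices. The majorants are exact at $Q^*$, so $Q^*$ is feasible for (4). Every $Q$ feasible for (4) is feasible for (1), and hence
$$\tilde J(Q)\ge J(Q)\ge J(Q^*)=\tilde J(Q^*).$$
Thus $Q^*$ solves (4). By linear programming duality there are $\lambda_j\ge0$, vanishing on slack constraints, such that $Q^*$ minimizes $\tilde J+\sum_j\lambda_j\tilde C_j$ over these stochastic matrices. Up to a constant, this function is $\sum_{i,l}q_iQ_{il}D(Y_i,Z_l)$, which is minimized row by row.

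(ii) The attainable vectors $s$ form a polytope $P$, on which $J$ and all $C_j$ are concave. Choose an optimal $s^*$ of largest Euclidean norm. Let $\Phi$ be the face of $P$ containing $s^*$ in its relative interior, and let $W$ be its space of directions.

No nonzero $h\in W$ can keep both points $s^*\pm th$ feasible for small $t>0$. Otherwise concavity of $J$ would make both optimal, and one of them has a larger norm. This has two consequences.

First, the linear map $s\mapsto v$ is injective on $W$, so $\dim\Phi\le K-1$. Second, $\dim\Phi\le r$. Indeed, the restrictions of $C_1,\dots,C_r$ to $\Phi$ have finite supergradients at $s^*$, and a direction orthogonal to all of them preserves feasibility both ways.

Let $\Phi$ be the set of minimizers of $\sum_l\langle\theta_l,s_l\rangle$ on $P$, and put $T_i=\arg\min_l\langle\theta_l,p_i\rangle$. A quantizer maps into $\Phi$ exactly when each row $i$ is supported in $T_i$. Consider the bipartite graph that joins $i$ to each $l\in T_i$.

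Suppose it has a cycle $l_1,i_1,l_2,i_2,\dots,l_1$. Moving equal masses of each $Y_{i_a}$ from $l_a$ to $l_{a+1}$ gives a direction in $W$ that fixes $v$. Its component in cell $l_2$ is a nonzero multiple of $p_{i_1}-p_{i_2}$, which contradicts injectivity. So the graph is a forest.

On a forest, the edge masses $q_iQ_{il}$ are determined by their sums at the vertices, as one sees by removing leaves. Hence $Q\mapsto s$ is an affine bijection from the product of the simplices on the sets $T_i$ onto $\Phi$. The preimage of the relative interior point $s^*$ has row supports exactly $T_i$, and $\sum_i(|T_i|-1)=\dim\Phi$.

(iii) An optimum $Q^*$ also minimizes $\beta F$ under the $K$ linear constraints $v_l\le v_l^*$, which force $v=v^*$. Every optimum of that problem is optimal for the original one. Apply (i) and (ii) to it. ∎

For $r=0$, part (i) is the condition proved in [1, Theorem 1]. Part (ii) then gives the hard partition and the hyperplane cuts of [1], with strict separation.

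The bound on splits is sharp. Let $X=Y$ be uniform on $K$ symbols, and minimize $H(X|Z)$ subject to $v_l\le1/K-\delta$ for $l\le r\le K-1$. As $\delta\to0$ the optimal value tends to zero, so every optimum approaches a permutation matrix. For small $\delta$, the main symbol of each of the first $r$ cells does not fit in its cell and must be split.

### B. Practical algorithm

The proof gives a local method of convex–concave type [16].

**Algorithm 1.** Start from a feasible $Q$.

1. Compute supergradients at $Q$ and solve (4).
2. If the value of (4) is below $J(Q)$, replace $Q$ by the solution and repeat. Otherwise stop.

Every iterate is feasible, and $J$ decreases. If the algorithm stops, $Q$ obeys the rule (3). For $r=1$, program (4) is a linear multiple-choice knapsack problem, which is solvable in time linear in its number of variables [17]. An iteration then costs $O(NKM)$ operations besides the supergradients, as in [1].

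### C. Hyperplane separation

In this subsection $N$ and $K$ are fixed and $r\le1$. An *operation* is a real arithmetic operation, a comparison, or an oracle call. An oracle call either evaluates one of the given functions or performs a *line search*: given a segment and a level, it returns the interval of the segment on which the function exceeds that level. Put
$$\kappa=N(K-1)-1\quad(N\ge3),\qquad \kappa=K-1\quad(N=2).$$

**Theorem 2.** A global optimum of (1) can be found in $O(M^\kappa+M\log M)$ operations, of which $O(M^\kappa)$ are oracle calls.

*Proof.* On a segment of quantizers, the infeasible points form an interval. The feasible points therefore form at most two subsegments, and the concave function $J$ is minimized at one of their endpoints. So a segment is handled in $O(1)$ operations once $s$ is known at its ends. By Theorem 1(ii), it suffices to cover the strictly separated quantizers with at most one split by $O(M^\kappa)$ segments.

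Let $N\ge3$ and normalize $\theta_K=0$. The hyperplanes $\langle\theta_l-\theta_m,p_i\rangle=0$, for $l<m$ and all $i$, are distinct and form a central arrangement in $\mathbb R^{\kappa+1}$. An arrangement of $O(M)$ affine hyperplanes in $\mathbb R^\kappa$, $\kappa\ge2$, has $O(M^\kappa)$ faces and can be constructed in $O(M^\kappa)$ operations [18]. Apply this to two opposite affine slices that are parallel to none of the hyperplanes.

Each chamber defines a hard partition. Crossing a wall changes the ranking of the outputs for one symbol only. A traversal of the chambers therefore maintains $s$ in $O(1)$ operations per wall. For each wall, take the segment between the two adjacent partitions.

If $Q$ has no split, a small perturbation moves its vector $\theta$ into a chamber without changing any $T_i$. If $Q$ splits $Y_i$ between $l$ and $m$, perturb $\theta$ within the corresponding hyperplane into the relative interior of a wall. In both cases $Q$ lies on one of the segments.

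Now let $N=2$. Sort the symbols by $p(X_1|Y_i)$, and regard each $\langle\theta_l,p\rangle$ as an affine function of this coordinate. If a symbol uses $l$ and a later symbol uses $m\ne l$, then $l$ has the larger slope, because at most one of the two comparisons is a tie. List the used outputs by decreasing slope and the unused ones last.

Spread $Y_i$ uniformly over $[i-1,i]$. Then $Q$ is given by thresholds $0=t_0\le\dots\le t_K=M$, at most one of which is not an integer. Take all segments on which one threshold moves through a unit interval while the others are fixed integers, for all orders of the outputs. There are $O(M^{K-1})$ of them, and prefix sums give $s$ at their ends. ∎

Separability allows a faster search.

**Theorem 3.** If $N=2$ and $C_0,C_1$ are separable and given by their summands, then $O(M^{\lfloor K/2\rfloor+2}\log^2M)$ operations suffice.

*Proof.* Fix the order of the outputs and the index $m$ of the moving threshold. Enumerate the unit interval of $t_m$ and the values of $t_{m-1}$ and $t_{m+1}$. This involves $g\le3$ of the $K-1$ free thresholds. If others remain, enumerate also the one with median index among them.

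The remaining thresholds form two groups, one below and one above the median index. No cell has an endpoint in each group, and neither group touches the two cells at $t_m$. List the monotone choices for each group with their contributions $(J_a,C_a)$ and $(J'_{a'},C'_{a'})$ to the objective and the constraint. Each list has length at most $n=O(M^{\lfloor(K-1-g)/2\rfloor})$.

Let $u(\alpha)$ and $c(\alpha)$ be the contributions of all other cells when $t_m$ is at position $\alpha\in[0,1]$ of its interval. Both are concave. Orient the interval so that $c(0)\le c(1)$. We must minimize
$$J_a+J'_{a'}+\psi(R_1-C_a-C'_{a'}),\qquad \psi(z)=\min\{u(\alpha):c(\alpha)\le z\}.\tag{5}$$

The function $\psi$ is infinite below $c(0)$ and constant on $[c(1),\infty)$. We claim it is concave on $[c(0),c(1))$. There the feasible set is $[0,\tau(z)]$, where $\tau(z)=\inf\{\alpha:c(\alpha)>z\}$. The set $\{(z,\alpha):c(\alpha)>z\}$ is convex, so $\tau$ is convex. The function $\tilde u(\alpha)=\min(u(0),u(\alpha))$ is concave and largest at $0$, hence nonincreasing. So $\psi=\tilde u\circ\tau$ is concave.

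Treat the two finite ranges of $\psi$ separately, and sort both lists by their second coordinate. For each row $a$, the columns $a'$ that fall in the given range form an interval. Cut it into $O(\log n)$ dyadic intervals. A dyadic interval and the rows using it form a full submatrix of (5). By concavity of $\psi$ this submatrix is Monge, so its leftmost row minima move monotonically.

Scanning the middle row and recursing finds these minima in $O((\text{rows}+\text{columns})\log n)$ operations. The total over all submatrices is $O(n\log^2n)$. Finally,
$$g+1+\lfloor(K-1-g)/2\rfloor\le\lfloor K/2\rfloor+2.\qquad∎$$

*Finite precision.* Consider (2) with data given as $b$-bit integers over a common $b$-bit denominator, and put $\zeta=2^{-b}$. Raise $R$ by $\zeta/2$, accept segment ends that exceed the raised bound by at most $\zeta/4$, and use $\tau(z)$ only for $z\le c(1)-\zeta/8$. No value attainable under the original bound is lost, since for larger $z$ both ends are accepted. Concavity now gives $|c(\alpha)-z|\ge|\alpha-\tau(z)|\zeta/8$, so bisection implements the line search. Rounding the list entries preserves the Monge property, and an error in evaluating $\psi$ is incurred at most twice per level of recursion. Both algorithms therefore give a $b$-bit solution at an extra factor $\mathrm{poly}(b,\log M)$ in time.

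### D. Lower bounds

Both lower bounds come from one construction. We describe it for squared error in $\mathbb R^d$, $d=N-1$, and then transfer it to entropy. Logarithms are natural in this subsection.

**Definition 2.** A *frame* with ratio $\rho$ has anchors $y_1,\dots,y_K\in\mathbb R^d$ and sites $z_1,\dots,z_k\in\mathbb R^d$. Anchor $l$ has a mass $\mu_l\ge1$, a weight $w_l$ and a curvature $\gamma_l>0$. Site $j$ has an *owner* $o_j$ and a *partner* $o'_j$ in $\{1,\dots,K\}$. With the score $\delta(x,l)=\|x-y_l\|^2-w_l$, we require:

- **(F1)** $\delta(y_l,\cdot)$ is minimized only at $l$, and $\delta(z_j,\cdot)$ is minimized exactly at $o_j$ and $o'_j$.
- **(F2)** $\langle z_i-y_l,z_j-y_l\rangle=-\gamma_l$ for distinct sites $i,j$ with owner $l$.
- **(F3)** $\mu_{o'_j}\ge\rho\,\mu_{o_j}$ for all $j$.

Attach to site $j$ a finite list $A_j$ of nonnegative integers containing $0$. Let $B\ge2$ bound $N$, $K$, $k$, the list entries, the norms of anchors and sites, and all $|w_l|$ and $\gamma_l^{\pm1}$. Let it also bound the reciprocals of the distances between anchors and of the score gaps in (F1). The notation $O^*$ hides a factor $B^{O(1)}$, and $\rho$ is at least a sufficiently high power of $B$. Put
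$$\varepsilon=\frac1{\rho\,\mu_{\max}^2},\qquad\varepsilon_1=\varepsilon\sqrt{\mu_{\max}},\qquad\nu_j=\|z_j-y_{o_j}\|^2+\gamma_{o_j}.$$

The data consist of the anchors and some small points. For consecutive entries $a<a'$ of $A_j$, place the mass $\varepsilon\sqrt{\mu_{o_j}}\,(a'-a)$ at the point $x$ nearest to $z_j$ that satisfies
$$\delta(x,o_j)-\delta(x,o'_j)=\varepsilon\nu_j(a+a')/\sqrt{\mu_{o_j}}.\tag{6}$$
This point is within $O^*(\varepsilon)$ of $z_j$.

For a quantizer of these data, let $V_l$ be the mass of cell $l$. Let $E$ be the total mass-weighted squared distance to the cell centroids. Let $G=\sum_lg_l(V_l)$, where the $g_l$ are concave functions with
$$g_l(\mu_l+u)=g_l(\mu_l)-w_lu-\gamma_lu^2/\mu_l+O(|u|^3)\quad\text{for }|u|\le\sqrt\varepsilon,\tag{7}$$
and put $L=E+G$.

Mass is *stray* if it comes from anchor $l$ and lies outside cell $l$, or comes from site $j$ and lies outside cells $o_j,o'_j$. For $\xi\in\prod_j[0,\max A_j]$, let $Q_\xi$ be the following quantizer without stray mass. At site $j$ it gives the owner the first $\varepsilon\sqrt{\mu_{o_j}}\,\xi_j$ units of mass, in order of increasing $a$, and gives the partner the rest. Finally, let
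$$\omega(\xi)=\sum_j\nu_j(\xi_j-a_j)(a'_j-\xi_j),$$
where $a_j\le\xi_j\le a'_j$ are the nearest entries of $A_j$ on each side. This function is nonnegative and vanishes exactly on $\prod_jA_j$.

**Lemma 1.** For every $\xi$,
$$L(Q_\xi)=L(Q_0)+\varepsilon^2\omega(\xi)+O^*(\varepsilon^2\rho^{-1/2}),\tag{8}$$
$$G(Q_\xi)=G(Q_0)+\varepsilon\sum_j\sqrt{\mu_{o_j}}\,(w_{o'_j}-w_{o_j})\,\xi_j+O^*(\varepsilon^2).\tag{9}$$
If $Q$ has stray mass $\sigma=O^*(\varepsilon_1)$, then some $\xi$ satisfies $|V_l(Q)-V_l(Q_\xi)|\le\sigma$ for all $l$ and
$$L(Q)\ge L(Q_0)+\varepsilon^2\omega(\xi)+\frac{\sigma}{4B}-O^*(\varepsilon^2\rho^{-1/2}).\tag{10}$$

*Proof.* Let $u_l=V_l-\mu_l$, and let $m_l$ be the first moment of cell $l$ about $y_l$. Both are $O^*(\varepsilon_1)$. The squared error of the cell is its second moment about $y_l$ minus $\|m_l\|^2/V_l$. Together with (7), this gives
$$L=\text{const}+\Sigma-\sum_l\|h_l\|^2+O^*(\varepsilon_1^3),\qquad h_l=\frac{(m_l,\sqrt{\gamma_l}\,u_l)}{\sqrt{\mu_l}},$$
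where $\Sigma$ is the mass-weighted sum of the scores of all points in their cells. Note that $\varepsilon_1^3\le\varepsilon^2/\rho$ and $\varepsilon_1\le1/\rho$.

Move all stray mass to permitted cells. By (F1), $\Sigma$ drops by at least $\sigma/(2B)$. The sum $\sum_l\|h_l\|^2$ changes by $O^*(\varepsilon_1\sigma)$, which is at most $\sigma/(4B)$. Define $\xi$ by the masses that the owners now receive.

A site owned by $l$ contributes $\varepsilon\xi_j(z_j-y_l,\sqrt{\gamma_l})+O^*(\varepsilon^2)$ to $h_l$. By (F3), a site with partner $l$ contributes $O^*(\varepsilon\rho^{-1/2})$. By (F2), the vectors $(z_j-y_l,\sqrt{\gamma_l})$ of one owner are orthogonal. Hence
$$\sum_l\|h_l\|^2=\varepsilon^2\sum_j\nu_j\xi_j^2+O^*(\varepsilon^2\rho^{-1/2}).$$

The differences (6) increase with $a$, so for the given $\xi$ the quantizer $Q_\xi$ minimizes $\Sigma$. Also by (6),
$$\Sigma(Q_\xi)-\Sigma(Q_0)=\varepsilon^2\sum_j\nu_j\ell_j(\xi_j),$$
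where $\ell_j$ interpolates $t^2$ linearly between the entries of $A_j$. Since $\ell_j(t)-t^2=(t-a)(a'-t)$ on $[a,a']$, we obtain (8) and (10). Equation (9) follows from (7), because $\gamma_lu_l^2/\mu_l\le\|h_l\|^2=O^*(\varepsilon^2)$. ∎

**From squared error to entropy.** Let $\Lambda$ be the total mass and $\eta=\varepsilon^2/(\rho\Lambda)$. Identify $\mathbb R^d$ isometrically with the vectors of $\mathbb R^N$ whose coordinates sum to zero. Turn a point $x$ of mass $\mu$ into a symbol with probability $\mu/\Lambda$ and posterior $N^{-1}\mathbf 1+\eta x$. Taylor expansion of the entropy at the uniform law gives, for every quantizer,
$$\frac{2\Lambda}{N\eta^2}H(X|Z)=\text{const}+E+O^*(\varepsilon^2/\rho).\tag{11}$$
Rounding the posteriors by $O(\eta^2)$ preserves (11). The error is smaller than those in Lemma 1, so below we identify $E$ with this shifted and rescaled conditional entropy.

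**One anchor with $N$ sites.** Let $d\ge2$. Suppose that at $y=y_l$ the score of $l$ is smaller than the scores of two other anchors $y_\pm$. It ties with them on the hyperplanes $\langle x-y,n_\pm\rangle=1$, where
$$n_\pm=\frac{2(y_\pm-y)}{\|y_\pm-y\|^2-w_\pm+w_l}.$$
Suppose $\gamma=-1/\langle n_+,n_-\rangle$ is positive. Let $u_1,\dots,u_d$ be the vertices of a regular simplex centered at $0$ in $n_+^\perp$, scaled to have pairwise inner products $-\gamma-\|n_+\|^{-2}$. The $N$ sites
$$y-\gamma n_+,\qquad y+n_+/\|n_+\|^2+u_i\quad(i=1,\dots,d)\tag{12}$$
satisfy (F2) with $\gamma_l=\gamma$. The first lies on the hyperplane of $y_-$ and the others on that of $y_+$. If $\|n_++n_-\|/\|n_+\|$ is small enough, each site $z$ is within $\sqrt{2N}/\|n_+\|$ of $y$, and $z-y$ has a negative inner product with the other normal.

**Theorem 4.** Fix $N,K\ge2$ and let $F=H(X|Z)$. In the worst case, every deterministic algorithm that solves (1) makes

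(a) $\Omega(M^\kappa)$ oracle calls to $C_0$ when $r=0$;

(b) $\Omega(M^{\kappa-N+1})$ oracle calls to $C_1$ when $r=1$ and $C_0=0$.

Thus the oracle complexity of (1) with $r\le1$ is $\Theta(M^\kappa)$. For $N\ge3$, the exponent in (b) is $N(K-2)$.

*Proof.* **Step 1: a frame with $\kappa$ sites.** We arrange that $w_1<\dots<w_K$ and $o_j<o'_j$, and we put $\mu_l=\rho^l$. The geometry will not depend on $\rho$.

For $N=2$, take $y_l=l$, $w_l=l/2$ and $\gamma_l=1$. For $l<K$, place a site at $l+1/4$ with owner $l$ and partner $l+1$.

For $N\ge3$, fix a small $t>0$. Start with $y_{K-1}=e_1$ and $y_K=-e_1$ of weight $1$, and $y_l=lt\,e_2$ of weight $0$ for $l\le K-2$. For these last anchors,
$$n_\pm=2(\pm e_1-lt\,e_2)/(lt)^2.$$
Give each of them the $N$ sites (12). The sites lie within $O(t^2)$ of their owner, while the anchors are at least $t$ apart. So (F1) holds at these sites, and it also holds at all anchors.

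On the hyperplane $x_1=0$, the anchors $K-1$ and $K$ tie and beat all others wherever $x_2<t/2$. Place $d$ more sites there, with owner $K-1$:
$$-(8/t)e_2,\qquad (t/4)e_2+u'_i\quad(i=1,\dots,d-1).$$
Here the $u'_i$ form a centered regular simplex orthogonal to $e_1,e_2$, with pairwise inner products $-2-t^2/16$. If $d=2$, take $u'_1=0$. These sites have pairwise inner products $-2$, so (F2) holds with $\gamma_{K-1}=1$. The total is $N(K-2)+d=\kappa$ sites.

Now perturb the weights slightly to make them strictly increasing. Recompute (12), and translate the last $d$ sites along $e_1$ onto their new hyperplane. Then (F2) holds with slightly changed curvatures, and (F1) persists by continuity.

**Step 2: a global bound on $L$.** Let $\chi(u)=u^2$ for $|u|\le\sqrt\varepsilon$, continued by its tangent lines, and take
$$g_l(V)=-w_lV-\gamma_l\chi(V-\mu_l)/\mu_l.$$
Keep the lists fixed and let $\rho\to\infty$. We claim that
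$$L(Q)\ge L(Q_0)-o(\varepsilon^2)\quad\text{for every }Q.\tag{13}$$

First consider the anchors alone, with the cost $E-\sum_lw_lV_l$. Take a hard assignment other than the identity. Let $j$ be the largest misplaced anchor, and let it lie in cell $m$.

- If $m<j$, it pays at least $(w_j-w_m)\rho^j$ more than under the identity.
- If $m>j$, it shares a cell with anchor $m$, which causes squared error at least $(1-1/\rho)\rho^j\|y_j-y_m\|^2$. By (F1), its extra cost is again $\Omega(\rho^j)$.

Larger anchors save nothing, and smaller ones save $O(\rho^{j-1})$. The stray mass $\sigma$ is at most $2\rho^j$. So the excess cost is at least $c\sigma$ for a constant $c>0$. The cost is concave in $Q$ and $\sigma$ is affine, so this bound extends to stochastic assignments.

Adding the small points cannot lower $E$. It changes the linear part, and also $E(Q_0)$, by $O(\varepsilon_1)$. The terms with $\chi$ are $O(\sqrt\varepsilon(\sigma+\varepsilon_1))$. Hence $L(Q)\le L(Q_0)$ forces $\sigma=O(\varepsilon_1)$, and (10) gives (13).

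**Step 3: hidden improvements.** Give the successive sites of each owner the lists $n^i\{0,\dots,n-1\}$, $i=0,1,\dots$. The sum of an owner's entries then determines the entries, and $M=O(n)$.

Let $\gamma=\min_l\gamma_l$. For $\xi\in\prod_jA_j$, let $T_\xi$ be the affine tangent of $G$ at $V(Q_\xi)$. Define
$$G_\xi=\min(G,\ T_\xi-\gamma\varepsilon^2/5),\qquad W_\xi=\{V:T_\xi(V)-G(V)\le\gamma\varepsilon^2/5\}.$$
The function $G_\xi$ is concave and equals $G$ outside $W_\xi$.

The sets $W_\xi$ are disjoint. Indeed, $T_\xi-G$ is a sum of nonnegative convex functions of the $V_l$. The $l$-th one vanishes at $V_l(Q_\xi)$ and equals $\gamma_l\varepsilon^2/4$ at distance $\varepsilon\sqrt{\mu_l}/2$ from it. So $|V_l-V_l(Q_\xi)|<\varepsilon\sqrt{\mu_l}/2$ on $W_\xi$. If $l$ is the smallest owner at which $\xi$ and $\xi'$ differ, then $|V_l(Q_\xi)-V_l(Q_{\xi'})|\ge\varepsilon\sqrt{\mu_l}$.

For (a), use the objective $E+G_\xi$, which has the form (1) because $V=\Lambda v$. By (8), $Q_\xi$ has value $L(Q_0)-\gamma\varepsilon^2/5+o(\varepsilon^2)$. By (13), every optimum therefore has $V\in W_\xi$. There are $n^\kappa$ choices of $\xi$.

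For (b), give one site of owner $K-1$ the list $\{0,1,2\}$, and give its other sites the list $\{0\}$. Use only the $n^{\kappa-N+1}$ vectors $\xi$ whose entry at that site is $1$. Let $\Gamma$ be the value of $G(Q_\xi)$ at one of them, and minimize $E$ subject to $G_\xi\le\Gamma$.

In (9), the special site has a coefficient larger by a factor $\Omega(\sqrt\rho)$ than the sites of smaller owners. For each $\xi$, changing its entry by $O(\rho^{-1/2})$ therefore gives a quantizer with $G=\Gamma+\gamma\varepsilon^2/10$. At this quantizer $T_\xi-G=o(\varepsilon^2)$, so it is feasible. By (8), it has
$$E=L(Q_0)-\Gamma-\gamma\varepsilon^2/10+o(\varepsilon^2).$$
A feasible quantizer with $V\notin W_\xi$ has $G\le\Gamma$, so (13) gives $E\ge L(Q_0)-\Gamma-o(\varepsilon^2)$. Again every optimum has $V\in W_\xi$.

**Step 4: counting calls.** Run the algorithm on $G$. An evaluation outside $W_\xi$ has the same answer for $G_\xi$. So does a line search whose answer is empty. If the answer has both endpoints outside $W_\xi$, then $T_\xi-\gamma\varepsilon^2/5$ exceeds the level at both and hence between them, so this answer is also unchanged.

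Each call thus distinguishes at most two of the $G_\xi$ from $G$. The output lies in at most one $W_\xi$. A correct algorithm must distinguish all but one of the $G_\xi$, which gives both bounds. ∎

The functions $G_\xi$ need not be separable. The next result concerns the explicit problem (2). In $k$-SUM we are given $k$ lists of at most $n$ integers in $[0,U]$ and a target $T$, and we ask whether one entry from each list can be chosen with sum $T$.

**Theorem 5.** Let $k=K-1$ if $N=2$, and $k=N(K-2)$ if $N\ge3$ and $K\ge3$. For fixed $N$ and $K$, $k$-SUM reduces in time $n\,\mathrm{polylog}(nU)$ to finding an $O(\log U)$-bit solution of (2), with $M\le K+kn$ and data of $O(\log U)$ bits each. For $N=2$ the reduction is also polynomial in $K$. Hence, for a binary source, finding a $b$-bit solution of (2), with $b$ given in unary, is NP-hard, and is W[1]-hard with parameter $K$.

*Proof.* Shift the lists so that each has minimum $0$. We may assume $0<T<\sum_j\max A_j$.

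**Step 1: frames for the entropy.** Take $g_l(V)=2V-2V\ln V$. Then $G=2\Lambda H(Z)+\text{const}$, and (7) holds with $w_l=2\ln\mu_l$ and $\gamma_l=1$. Owners will be *light*, with mass $1$ and weight $0$. Partners will be *heavy*, with mass $\rho$ and weight $w=2\ln\rho$. Put $S=1+\sqrt{1+w}$, so that $S^2-w=2S$.

For $N=2$, place the anchors at spacing $S$, alternately heavy and light. Between consecutive anchors, place a site at distance $1$ from the light one. Both scores there equal $1$, and (F1) holds with gaps at least $1$. Two sites of one owner lie on opposite sides of it, which gives (F2).

For $N\ge3$, place two heavy anchors at $\pm Se_1$. For $l\le K-2$, put $r_l=10Nl$ and place a light anchor at
$$y_l=\alpha_le_1+\sqrt{r_l^2-\alpha_l^2}\;e_2,\qquad\alpha_l^2=\Big(1+\frac{r_l^2}{2S}\Big)^2-1+\frac{r_l^2}{S^2}.$$
Then $n_\pm=(\pm Se_1-y_l)/(S\tau_\pm)$ with $\tau_\pm=1+r_l^2/(2S)\mp\alpha_l$. Since $\tau_+\tau_-=1-r_l^2/S^2$, we have $\langle n_+,n_-\rangle=-1$. So the sites (12) satisfy (F2) with $\gamma_l=1$. As $\rho\to\infty$, we have $n_\pm\to\pm e_1$ and $y_l\to r_le_2$. Hence (F1) holds with gaps at least $1$ for large $\rho$.

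In both cases there are $k$ sites, and $B$ is polynomial in $K$, $U$ and $\ln\rho$. Let $\vartheta=1/(100k^2)$. An integer $\rho=(KU)^{O(1)}$ makes all errors $O^*(\varepsilon^2\rho^{-1/2})$ smaller than $\vartheta\varepsilon^2/2$.

Choose a rational $R$ such that $H(Z)\le R$ reads $G\le\Gamma$, where
$$\Gamma=G(Q_0)+\varepsilon wT+O(\varepsilon^2).$$
Put $\Delta=L(Q_0)-\Gamma$, and note that $|\Delta|=O^*(\varepsilon)$. After rounding the posteriors, all data have $O(\log\rho)$ bits. Equation (9) becomes
$$G(Q_\xi)-\Gamma=\varepsilon w\Big(\sum_j\xi_j-T\Big)+O^*(\varepsilon^2).\tag{14}$$

**Step 2: a solution gives a good quantizer.** Let $\xi\in\prod_jA_j$ have sum $T$. Some entry can be increased and some entry can be decreased. By (14) and continuity, changing one entry by $O^*(\varepsilon)$ gives $G=\Gamma$. Then $\omega=O^*(\varepsilon)$, so (8) gives $E\le\Delta+\vartheta\varepsilon^2$.

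**Step 3: a good quantizer gives a solution.** Suppose that
$$G(Q)\le\Gamma+\vartheta\varepsilon^2,\qquad E(Q)\le\Delta+3\vartheta\varepsilon^2.$$
Then $E=O^*(\varepsilon)$, so each anchor has a centroid within distance $1/4$. The $K$ anchors are at least $1$ apart, so this matches anchors with cells. Relabel the cells accordingly, which changes neither $E$ nor $G$. Stray anchor mass lies at least $3/4$ from its centroid, so $\sigma=O^*(\varepsilon)$.

Now (10) gives a vector $\xi$ with
$$\varepsilon^2\omega(\xi)+\sigma/(4B)\le5\vartheta\varepsilon^2,$$
and it also gives $G(Q)=L(Q)-E(Q)\ge\Gamma-4\vartheta\varepsilon^2$. Thus $\sigma=O^*(\varepsilon^2)$ and $G(Q_\xi)=\Gamma+O^*(\varepsilon^2)$. By (14), $\sum_j\xi_j=T+O^*(\varepsilon)$.

Since $\nu_j\ge1$, each $\xi_j$ is within $\sqrt{5\vartheta}<1/(4k)$ of an entry of $A_j$. These entries are integers whose sum is within $1/2$ of $T$. So their sum is $T$.

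**Step 4: conclusion.** By (11), for a suitable $b=O(\log\rho)$, a $b$-bit solution has $G\le\Gamma+\vartheta\varepsilon^2$, and its $E$ exceeds the optimum by at most $\vartheta\varepsilon^2$. It therefore has $E\le\Delta+2\vartheta\varepsilon^2$ on a yes-instance and $E>\Delta+3\vartheta\varepsilon^2$ on a no-instance. Evaluating it decides $k$-SUM. Lists of size two give Subset Sum, which is NP-hard, and $k$-SUM is W[1]-hard [19]. ∎

Thus an algorithm for (2) with time $M^\alpha\,\mathrm{poly}(b)$, $\alpha\ge1$, solves $k$-SUM in time $n^\alpha\,\mathrm{polylog}(nU)$. For $N=2$, the exponent of Theorem 3 exceeds the classical meet-in-the-middle exponent $\lceil k/2\rceil$ of $k$-SUM by $2$.

### E. Application

Suppose the output $Z$ must be sent over a link of rate $R$ bits.

**Example 1.** Let $X=Y$ be a uniform bit, $K=2$ and $R<1$. The only feasible hard partitions are constant, so scanning $\beta$ over hard partitions gives $I(X;Z)=0$. Instead, send $Y_1$ to $Z_1$, and send a fraction $\alpha$ of $Y_2$ there too, with $\alpha$ chosen so that $H(Z)=R$. As $R\to1$, we have $\alpha\to0$ and $I(X;Z)\to1$. One split recovers almost all the information.

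**Example 2.** The example of [1] has $X\in\{-1,1\}$ with probabilities $0.2$ and $0.8$, standard Gaussian noise, bins of width $0.1$, $K=2$ and $R=0.5$. The threshold $-1.1$ reported there gives $I(X;Z)\approx0.186$ and $H(Z)\approx0.489$. Sending $31\%$ of the next bin to the lower output keeps $H(Z)\le0.5$ and gives $I(X;Z)\approx0.190$.

## IV. Conclusion

The nearest-cell condition of [1] holds under hard constraints, and at most $\min(r,K-1)$ splits are needed. With a concave penalty and one concave constraint, the oracle complexity of the global optimum is $\Theta(M^{N(K-1)-1})$ for $N\ge3$ and $\Theta(M^{K-1})$ for $N=2$. For binary sources, the entropy-constrained problem is NP-hard although its relaxation is polynomial. Two gaps remain. Without a penalty, the upper and lower oracle exponents differ by $N-1$. For the entropy constraint with $N\ge3$, we do not know whether the exponent can be halved as in Theorem 3.
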